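\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\CS}{\mathcal S}
\newcommand{\CV}{\mathcal V}
\newcommand{\CF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{span}

\title{Online Maximization of Nonsubmodular Functions under Multiple Constraints: A Prophet Inequality from the Submodularity Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone set function with submodularity ratio $\gamma$ is to be maximized over a sequence of steps. Each step has its own constraint, which admits at most $d$ elements and is revealed only when the step begins. These constraints are independent and have known distributions. The steps are coupled by any number of matroid constraints, with each element involved in at most $\Delta$ of them. We give an online policy that earns a fraction $\gamma^{3/2}/(130(d+2\Delta))$ of the expected optimum in hindsight, even if the order of the steps is chosen adaptively from past observations. No bound on curvature or on the diminishing return ratio is needed. We also show that no online policy can guarantee more than $O(\gamma^{3/2}/((1-\gamma)d))$. Hence the best ratio is $\Theta(\gamma^{3/2}/d)$ when $\gamma$ is bounded away from one and $\Delta=O(d)$. We apply the result to sensor scheduling for Kalman filtering with random latencies.
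\end{abstract}

\section{Introduction}
Let $f:2^{\CS}\to\R_{\ge0}$ be monotone nondecreasing with $f(\emptyset)=0$, and let the ground set $\CS$ be partitioned into blocks $\CV_1,\dots,\CV_\ell$, one for each time step. This paper concerns the problem
\begin{equation}\tag{P}\label{P}
\begin{aligned}
\max_{A\subseteq\CS}\ &f(A)\\
\text{s.t. }&A\cap\CV_k\in\CF_k,&&\forall k\in[\ell],\\
&A\cap\CS_i\text{ is independent in }M_i,&&\forall i\in[n].
\end{aligned}
\end{equation}
Each \emph{local constraint} $\CF_k\subseteq2^{\CV_k}$ is a nonempty family closed under taking subsets. Equivalently, it is an upper bound on an arbitrary monotone set function. Each \emph{coupling constraint} $M_i$ is a matroid on a set $\CS_i\subseteq\CS$, for example a cap on $|A\cap\CS_i|$. The sets $\CS_i$ may overlap. The family $\CF_k$ is random, and $A\cap\CV_k$ must be fixed when $\CF_k$ is revealed.

Ye, Liu, Chi and Gupta \cite{YLCG} studied nonsubmodular maximization under multiple monotone constraints. In their main application, sensor scheduling, every time step has a latency constraint whose data become known at the beginning of that step \cite[Section~4.1]{YLCG}. Their general greedy algorithm needs all constraints in advance. Their parallel greedy algorithm treats each step separately and can therefore be run online. However, it does not allow coupling constraints, and its guarantee contains the factor $(1-\alpha_f)\kappa_f$, where $\alpha_f$ is the curvature and $\kappa_f$ is the diminishing return (DR) ratio of $f$. This factor can vanish for a Kalman filter whose submodularity ratio is arbitrarily close to one (Remark~\ref{rem:kf}). So the following question arises: does a positive submodularity ratio suffice to compete with a scheduler that knows the future?

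Guarantees of this kind are called prophet inequalities. Under matroid constraints they are known for modular objectives \cite{KW,FSZ} and for submodular objectives \cite{RS,CL}. To our knowledge, none was known from the submodularity ratio alone. The usual argument shows that each element is accepted with constant probability and then applies diminishing returns, which are unavailable here. Even offline, the standard greedy algorithm has no constant guarantee for such objectives over a matroid \cite{WF}. The algorithms that do have one \cite{CFK,Fu} control the order in which elements enter the solution, and an online scheduler cannot do that.

We answer the question affirmatively. First, we give a policy with ratio $\Omega(\gamma^{3/2}/(d+\Delta))$ for independent local constraints with known distributions (Theorem~\ref{thm:main}). Here $d$ bounds the number of elements per step and $\Delta$ bounds the number of coupling constraints per element. The ratio does not depend on the horizon, the number of constraints or the size of the ground set. Next, we prove that the joint dependence on $\gamma$ and $d$ is optimal for $\gamma$ bounded away from one, even with unlimited computation (Theorem~\ref{thm:hard}). Finally, we specialize the guarantee to Kalman filtering.

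\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $N=|\CS|$, $A+v=A\cup\{v\}$, $(a)_+=\max\{a,0\}$ and $x(U)=\sum_{v\in U}x_v$. Marginal returns are $\delta_Z(A)=f(A\cup Z)-f(A)$ and $\delta_v=\delta_{\{v\}}$.

\section{Preliminaries}
\begin{defn}[\cite{DK}]
A monotone nondecreasing $f$ has submodularity ratio at least $\gamma\in(0,1]$ if
\begin{equation}\label{eq:ratio}
\sum_{v\in Z}\delta_v(A)\ge\gamma\,\delta_Z(A)\qquad\text{for all }A,Z\subseteq\CS.
\end{equation}
\end{defn}

The following assumption is in force throughout.

\begin{assum}\label{ass}
The families $\CF_1,\dots,\CF_\ell$ are independent, and all their members have at most $d\ge1$ elements. Every element lies in at most $\Delta\ge0$ of the sets $\CS_i$. The function $f$, the matroids and the distributions of the families are known.
\end{assum}

The steps arrive one at a time. An adversary may choose the next step using the families revealed so far and the selections made so far. It does not see unrevealed families or future random choices of the policy. Selections are irrevocable, and the output must always be feasible for \eqref{P}.

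Let $\OPT$ be the expectation of the optimal value of \eqref{P}. A policy has \emph{ratio} $c$ if its output $A$ satisfies $\E f(A)\ge c\,\OPT$. A \emph{benchmark} is a map from $(\CF_1,\dots,\CF_\ell)$ to a feasible set $O$. The optimum in hindsight is one example.

For $x\in\R^{\CS}_{\ge0}$, let $R(x)$ contain each $v$ independently with probability $1-e^{-x_v}$, and put $F(x)=\E f(R(x))$. For every set function $h$, direct differentiation gives
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial x_v}\E h(R(x))=\E\big[h(R(x)+v)-h(R(x))\big].
\end{equation}
The next lemma is the Poisson clock argument of \cite{CCPV}, with \eqref{eq:ratio} in place of submodularity.

\begin{lem}\label{lem:gap}
Let $O$ be a random set and $x_v=\Pr(v\in O)$. If $f$ satisfies \eqref{eq:ratio}, then $F(\lambda x)\ge(1-e^{-\gamma\lambda})\E f(O)$ for all $\lambda\ge0$.
\end{lem}
\begin{proof}
Take $O$ independent of $R(\lambda x)$. By \eqref{eq:deriv}, \eqref{eq:ratio} and monotonicity,
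\[
\frac{d}{d\lambda}F(\lambda x)=\E\sum_{v\in O}\delta_v(R(\lambda x))\ge\gamma\big(\E f(O)-F(\lambda x)\big).
\]
Integrating from $F(0)=0$ proves the claim.
\end{proof}

\section{Online Approximation Algorithms}
We first grow a random set in an artificial time that is unrelated to the order of the steps. We then reproduce the distribution of this set online.

Fix a benchmark $O$, let $x_v=\Pr(v\in O)$, and discard the elements with $x_v=0$. If $r_i$ is the rank function of $M_i$, then
\begin{equation}\label{eq:x}
x(\CV_k)\le d\quad\text{for all }k,\qquad x(U)\le r_i(U)\quad\text{for all }i\text{ and }U\subseteq\CS_i.
\end{equation}

\subsection{A Growth Process for Multiple Constraints}
\begin{defn}\label{def:stable}
Let $y\in\R^{\CS}_{>0}$ and $q:2^{\CS}\to[0,1]^{\CS}$, and write $D_{uv}(A)=q_v(A)-q_v(A+u)$. We call $q$ \emph{$y$-stable} if, for all $A\subseteq\CS$ and $u,v\in\CS$,
\begin{enumerate}
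\item[(i)] $q_v(\emptyset)=1$, and $q_v(A)=0$ if $v\in A$;
\item[(ii)] $D_{uv}(A)\ge0$;
\item[(iii)] $\sum_w y_wD_{wv}(A)\le1$ and $\sum_w y_wD_{uw}(A)\le1$.
\end{enumerate}
The \emph{growth process} of $q$ is the continuous-time Markov chain $(A_t)$ with $A_0=\emptyset$ in which $v$ is added at rate $y_vq_v(A_t)$. We denote the distribution of $A_{1/4}$ by $\mu$.
\end{defn}

Condition (iii) says that no element loses its rate quickly in expectation, and that no single addition removes much of the total rate. The natural choice $q_v(A)=\one\{A+v\text{ is independent}\}$ for $v\notin A$ can violate both requirements. We obtain them by testing independence against an extra random set of random density.

\begin{lem}\label{lem:stable}
Let $x$ satisfy \eqref{eq:x} and let $y=x/(d+2\Delta)$. There is a $y$-stable $q$ whose growth process always satisfies the coupling constraints and contains at most one element of each block.
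\end{lem}

Stability has two consequences. The first allows $\mu$ to be sampled online. The second compares the process with an independent sample that ignores all constraints.

\begin{lem}\label{lem:insert}
If $q$ is $y$-stable, then $\mu(A+v)\le y_v\,\mu(A)$ for all $A$ and $v\notin A$.
\end{lem}

\begin{lem}\label{lem:value}
If $q$ is $y$-stable and $f$ satisfies \eqref{eq:ratio}, then
\[
\E f(A_{1/4})\ge(1-e^{-8})\,F\big(\sqrt\gamma\,y/128\big).
\]
\end{lem}

The three lemmas are proved in Appendix~\ref{app:main}. We briefly describe the idea of Lemma~\ref{lem:value}, which is the main step. We start from an independent sample of density about $T$ and gradually trade its elements for elements of the process. Conflicts prevent some of these trades. We account for each conflict by a random \emph{pair} of elements that the process could still add, and these pairs have density only $O(T^2)$. By \eqref{eq:ratio}, their total value is at most $O(T^2/\gamma)$ times the rate at which the process gains value. For $T$ of order $\sqrt\gamma$, the process therefore recovers this value in constant time.

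\subsection{An Online Policy}
Let $\mu$ be the distribution given by Lemma~\ref{lem:stable}.

\medskip\noindent\textbf{Algorithm 1.} When step $k$ arrives and $\CF_k$ is revealed:
\begin{enumerate}
\item Draw fresh independent copies of all the other families. Let $O'$ be the benchmark set for these copies together with $\CF_k$.
\item Propose at most one element, choosing each element of $O'\cap\CV_k$ with probability $1/d$.
\item For $v\in\CV_k$, let $\rho_v$ be the probability that a sample of $\mu$ contains $v$, given that it agrees with the selections in all blocks processed so far.
\item If $v$ was proposed, select it with probability $d\rho_v/x_v$. Select nothing else.
\end{enumerate}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~1 is well defined for every benchmark $O$. For every adversary, its output $A$ is feasible and has distribution $\mu$. Every monotone nondecreasing $f$ with $f(\emptyset)=0$ and submodularity ratio at least $\gamma$ satisfies
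\begin{equation}\label{eq:main}
\E f(A)\ge\frac{\gamma^{3/2}}{130\,(d+2\Delta)}\,\E f(O).
\end{equation}
In particular, if $O$ is the optimum in hindsight, the policy has ratio $\gamma^{3/2}/(130(d+2\Delta))$.
\end{thm}

Once the benchmark is given, the policy uses neither $f$ nor $\gamma$. A single policy thus satisfies \eqref{eq:main} for all objectives at once.

Theorem~\ref{thm:main} makes no claim about running time. The following variant, proved in Appendix~\ref{app:eff}, does not compute the optimum in hindsight. We charge unit cost for real arithmetic, elementary functions and uniform real samples.

\begin{prop}\label{prop:eff}
Suppose that the order of the steps is fixed in advance, that $\gamma$ is known, and that $f$ and the matroids are given by value and independence oracles. Suppose also that the distribution of each set $\mathcal U_k=\{v:\{v\}\in\CF_k\}$ is listed explicitly, with rational probabilities that are all at least $p>0$. Then a randomized policy with ratio $\Omega(\gamma^{3/2}/(d+\Delta))$ runs in time polynomial in the input size, $1/\gamma$ and $1/p$.
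\end{prop}

\subsection{Limits of Online Policies}
Algorithm~1 takes at most one element per step, although $d$ may be allowed. The next result, proved in Appendix~\ref{app:hard}, shows that the resulting factor $1/d$ cannot be avoided in the worst case. Neither can the exponent $3/2$.

\begin{thm}\label{thm:hard}
For every $\gamma\in(0,1)$ and every integer $d\ge1$, there is an instance satisfying Assumption~\ref{ass}, with no coupling constraints, a fixed order and submodularity ratio at least $\gamma$, on which every online policy has ratio at most
\[
\frac{2000\,\gamma^{3/2}}{(1-\gamma)\,d}.
\]
\end{thm}

Thus the best ratio is $\Theta(\gamma^{3/2}/d)$ when $\gamma$ is bounded away from one and $\Delta=O(d)$. For one element per step and a single matroid, it is $\Theta(\gamma^{3/2})$ on the whole range $\gamma\in(0,1]$, since no ratio exceeds one. We do not prove that the dependence on $\Delta$ is optimal when $\Delta$ is much larger than $d$.

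\subsection{Comparisons to Existing Results}
First, consider $\Delta=0$. The parallel greedy algorithm of \cite{YLCG} needs no distributional information, and its bound is better than ours when the objective and the constraints are close to modular. That bound is zero if $\kappa_f=0$, if $\alpha_f=1$, or if one constraint has extended curvature one. The bound \eqref{eq:main} involves none of these quantities.

Second, consider $\gamma=d=1$. Up to constants, Theorem~\ref{thm:main} recovers the $\Omega(1/\Delta)$ prophet inequality for intersections of $\Delta$ matroids \cite{KW} and the constant ratio for monotone submodular objectives \cite{RS,CL}. Prophet inequalities for subadditive functions \cite{RS} do not cover $\gamma<1$. Indeed, the first function in Appendix~\ref{app:hard} violates subadditivity by an arbitrarily large factor.

Third, consider $\gamma<1$. Offline, the ratio $(1+1/\gamma)^{-2}$ for one matroid was obtained in \cite{CFK} and improved in \cite{Fu}. The streaming guarantee of \cite{EDFK} is for a cardinality constraint and a random order. Theorem~\ref{thm:main} allows overlapping matroids, random local constraints and an adversarial order.

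Two of our ingredients come from work on contention resolution. Lemma~\ref{lem:chain} below is the chain decomposition of Feldman, Svensson and Zenklusen \cite{FSZ}. Prescribing an output distribution that does not depend on the order, and realizing it by resampling a simulated solution, follows the stationary schemes of Aminian, Niazadeh and Nuti \cite{ANN}. What we add is the construction of stable rates for arbitrary matroids and the value bound of Lemma~\ref{lem:value}.

\section{Application to Sensor Scheduling}
Consider the system $z_{k+1}=\Phi_kz_k+w_k$. The initial state $z_1$ and the noises $w_k$ are independent Gaussian vectors with positive definite covariances. A sensor $v\in\CV_k$ reports $c_v^\top z_k$ plus independent Gaussian noise of variance $\sigma_v^2>0$. As in \cite{YLCG}, let $g(A)$ be the mean square error of the Kalman estimate of $z_\ell$ from the sensors in $A$, and let $f_s(A)=g(\emptyset)-g(A)$.

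Let $\CF_k$ consist of the sets of sensors that can finish transmitting within step $k$. The latencies may be arbitrarily correlated within a step, but are independent across steps and independent of the system. A limit on the number of times each physical sensor is used gives coupling constraints with $\Delta=1$.

\begin{prop}
Let $s=\max_{k}\max_{v\in\CV_k}\operatorname{Var}(c_v^\top z_k)/\sigma_v^2$. Under Assumption~\ref{ass}, there is an online schedule for $f_s$ with ratio
\[
\frac{1}{130\,(1+s)^{3/2}(d+2\Delta)}.
\]
\end{prop}
\begin{proof}
We show that $\gamma\ge1/(1+s)$; compare the bound for experimental design in \cite{HFWK}. Let $\xi=(z_1,w_1,\dots,w_{\ell-1})$ have covariance $\Sigma$. Write $z_\ell=L\xi$ and $c_v^\top z_k/\sigma_v=a_v^\top\xi$. For $t\in\R_{\ge0}^{\CS}$ put
\[
P(t)=\Big(\Sigma^{-1}+\sum_vt_va_va_v^\top\Big)^{-1}.
\]
The function $\operatorname{Tr}(LP(t)L^\top)$ is convex and nonincreasing in $t$, and equals $g(A)$ at $t=\one_A$. Let $P=P(\one_A)$. For $Z$ disjoint from $A$, convexity gives $\delta_Z(A)\le\sum_{v\in Z}\|LPa_v\|^2$. For $v\notin A$, the Sherman--Morrison formula gives $\delta_v(A)=\|LPa_v\|^2/(1+a_v^\top Pa_v)$. Since $a_v^\top Pa_v\le a_v^\top\Sigma a_v\le s$, inequality \eqref{eq:ratio} holds with $\gamma=1/(1+s)$. Now apply Theorem~\ref{thm:main}.
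\end{proof}

\begin{rem}\label{rem:kf}
Take $\ell=2$, $z_1\sim\mathcal N(0,I_2)$ and $\Phi_1=\operatorname{diag}(1,0)$. Let the first step have sensors $a,b,c$ with vectors $(0,1)$, $(1,1)$, $(1,-1)$ and equal noise variances. For sets of these sensors, $g$ is a constant plus the posterior variance of the first coordinate of $z_1$. The information matrix is diagonal for $\emptyset$ and for $\{b,c\}$, but not for $\{b\}$. Therefore
\[
\delta_a(\emptyset)=0,\qquad\delta_a(\{b\})>0,\qquad\delta_a(\{b,c\})=0.
\]
So the DR ratio is zero and the curvature is one, while $\gamma\to1$ as the sensor noise grows. In particular, the bounds on these two parameters in \cite[Proposition~1]{YLCG} need an additional hypothesis when there are several steps.
\end{rem}

\section{Conclusion}
With independent local constraints of known distribution, a positive submodularity ratio is enough to compete with the optimum in hindsight, within a factor that depends only on $\gamma$, $d$ and $\Delta$. We determined the order of the best ratio when $\gamma$ is bounded away from one and $\Delta=O(d)$. Our constants are not optimized. The best dependence on $\Delta$ when $\Delta\gg d$, and on $d$ as $\gamma\to1$, is not settled here.

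\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Constructing stable rates}
We include a proof of the chain decomposition in the form that we need.

\begin{lem}[cf.\ \cite{FSZ}]\label{lem:chain}
Let $M$ be a matroid on $E$ with rank function $r$. Let $R\subseteq E$ be a random set with $\E\,r(R\cap U)<r(U)/2$ for all nonempty $U\subseteq E$. There is a matroid $M'$ on $E$, whose independent sets are independent in $M$, such that $\Pr(v\in\spn_{M'}(R))\le1/2$ for all $v\in E$.
\end{lem}
\begin{proof}
Given a nonempty $U$, start with $Q=\emptyset$. While some $v\in U\setminus Q$ satisfies $\Pr(v\in\spn_M(Q\cup(R\cap U)))>1/2$, add it to $Q$. An addition that increases $r(Q)$ increases $\E\,r(Q\cup(R\cap U))$ by less than $1/2$. Any other addition leaves this expectation unchanged. So at the end
\[
\E\,r(Q\cup(R\cap U))\le\E\,r(R\cap U)+r(Q)/2<r(U),
\]
and hence $Q\ne U$.

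Starting from $U_0=E$ and repeating with $Q$ in place of $U$ gives a chain $U_0\supsetneq U_1\supsetneq\dots\supsetneq\emptyset$. Let $M'$ be the direct sum of the minors $(M|U_j)/U_{j+1}$. Its independent sets are independent in $M$. An element $v\in U_j\setminus U_{j+1}$ lies in $\spn_{M'}(R)$ exactly when it lies in $\spn_M(U_{j+1}\cup(R\cap U_j))$. By the stopping rule, this has probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Draw $s$ uniformly from $[0,1]$ and let $R=R(sx)$. For nonempty $U\subseteq\CS_i$, \eqref{eq:x} gives
\[
\E\,r_i(R\cap U)\le\E|R\cap U|<x(U)/2\le r_i(U)/2.
\]
Apply Lemma~\ref{lem:chain} to $M_i$ and $R\cap\CS_i$ to obtain $M_i'$, and write $\spn_i(X)=\spn_{M_i'}(X\cap\CS_i)$. For $u,v\in\CS_i$ define
\[
p^i_v(A)=\Pr\big(v\in\spn_i(A\cup R)\big),\qquad D^i_{uv}(A)=p^i_v(A+u)-p^i_v(A).
\]
Then $p_v^i$ is nondecreasing and $p^i_v(\emptyset)\le1/2$. By \eqref{eq:deriv},
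\begin{equation}\label{eq:row}
\sum_{u\in\CS_i}x_uD^i_{uv}(A)=\int_0^1\frac{d}{ds}\Pr\big(v\in\spn_i(A\cup R(sx))\big)\,ds\le1.
\end{equation}
By the exchange property of matroids, the condition $v\in\spn_i(X+u)\setminus\spn_i(X)$ is symmetric in $u$ and $v$. Hence $D^i_{uv}(A)=D^i_{vu}(A)$.

For $v\in\CV_k$ set
\[
q_v(A)=\one\{A\cap\CV_k=\emptyset\}\Big(1-2\sum_{i:\,v\in\CS_i}\big(p^i_v(A)-p^i_v(\emptyset)\big)\Big)_+ .
\]
Conditions (i) and (ii) of Definition~\ref{def:stable} are immediate. Moreover,
\[
D_{uv}(A)\le\one\{u,v\text{ lie in the same block}\}+2\sum_{i:\,u,v\in\CS_i}D^i_{uv}(A).
\]
The right side is symmetric in $u$ and $v$. By \eqref{eq:x} and \eqref{eq:row}, its $x$-weighted sum over either index is at most $d+2\Delta$. This proves (iii).

If $v\in\spn_i(A)$, then $p^i_v(A)-p^i_v(\emptyset)\ge1/2$, so $q_v(A)=0$. The process therefore stays independent in each $M_i'$, and hence in each $M_i$. The indicator in $q_v$ allows at most one element per block.
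\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Let $\Lambda(A)=\sum_uy_uq_u(A)$. The event $A_{1/4}=A$, with addition times $(\tau_u)_{u\in A}\in[0,1/4]^A$, has density
\begin{equation}\label{eq:density}
\prod_{u\in A}y_u\,q_u\big(\{w\in A:\tau_w<\tau_u\}\big)\cdot
\exp\Big(-\int_0^{1/4}\Lambda\big(\{w\in A:\tau_w\le t\}\big)\,dt\Big).
\end{equation}
Insert $v$ at a time $\tau_v$. Its own factor is at most $y_v$. By (ii), no other factor of the product increases. By (iii), the integrand decreases by at most $1$. So the new density is at most $e^{1/4}y_v$ times the old one. Integrating over all times and using $e^{1/4}/4\le1$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:value}}
A \emph{cluster} is an element $v$ or an ordered pair $(u,v)$, where $u=v$ is allowed. When a cluster is used as a set, we mean its set of elements. Given weights $\pi_Z\ge0$ on the clusters, choose each cluster independently with probability $1-e^{-\pi_Z}$, and let $C(\pi)$ be the union of the chosen clusters. For sets $B$ and $Z$ define
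\[
G(B,\pi)=\E f(B\cup C(\pi)),\qquad g_Z(B,\pi)=\E\,\delta_Z(B\cup C(\pi))\ge0.
\]
As in \eqref{eq:deriv}, $\partial G/\partial\pi_Z=g_Z$. Taking expectations in \eqref{eq:ratio} gives, for every set $Z$,
\begin{equation}\label{eq:split}
g_Z\le\gamma^{-1}\sum_{v\in Z}g_v.
\end{equation}

\emph{Cutting weights.} Let $0\le c\le\pi$ with $\sum_Zc_Z\le1/2$. We claim that for every element $w$,
\begin{align}
G(B,\pi-c)-G(B,\pi)&\ge-2\sum_Zc_Z\,g_Z,\label{eq:cut1}\\
G(B+w,\pi-c)-G(B,\pi)&\ge g_w-2\sum_Zc_Z\,g_{Z+w},\label{eq:cut2}
\end{align}
where every $g$ is evaluated at $(B,\pi)$.

For $a\in[0,1]$, the set $C(\pi)$ is distributed as the union of independent copies of $C(\pi-ac)$ and $C(ac)$. The latter is empty with probability at least $e^{-1/2}>1/2$. Marginal returns are nonnegative, so $g_Z(B,\pi-ac)\le2g_Z(B,\pi)$. Integrating over $a$ proves \eqref{eq:cut1}. For \eqref{eq:cut2}, apply \eqref{eq:cut1} at $B+w$, and use $G(B+w,\pi)=G(B,\pi)+g_w$ and $g_Z(B+w,\pi)\le g_{Z+w}(B,\pi)$.

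\emph{The potential.} Let $T=\sqrt\gamma/16$. From the history of the process we shall define sets $B_t\subseteq A_t$ and weights $\pi(t)$, for $0\le t\le T+1/8$, such that $\E\,G(B_t,\pi(t))$ is nondecreasing. The process has bounded rates and at most $N$ jumps, and $\pi(t)$ will be Lipschitz between jumps. It therefore suffices to show that the \emph{drift} of $G$ is nonnegative for almost every $t$. The drift is $\sum_Z\dot\pi_Zg_Z$ plus the sum, over all possible jumps, of the rate of the jump times the resulting change in $G$.

\emph{First phase: $0\le t\le T$.} For $\tau\in[0,T]$ put
\[
\theta_\tau=\frac12-\frac{\tau}{4T},\qquad
\psi_v(\tau,A)=\big(q_v(A)-\theta_\tau\big)_+,\qquad
\omega_{uv}(\tau)=2T\,y_uy_v\,D_{uv}(A_\tau).
\]
By (iii), for every $u$ and $\tau$,
\begin{equation}\label{eq:omega}
\sum_v\big(\omega_{uv}(\tau)+\omega_{vu}(\tau)\big)\le4Ty_u.
\end{equation}

Abbreviate $\psi_v=\psi_v(t,A_t)$ and $D_{uv}=D_{uv}(A_t)$. When the process adds $w$, \emph{record} the addition with probability $\psi_w/q_w$, evaluated just before the jump. Let $B_t$ be the set of recorded elements. Recorded additions of $w$ occur at rate $y_w\psi_w$. All additions of $w$ together occur at rate at most $y_w$. Define
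\[
\pi_v(t)=\frac{T-t}{2}\,y_v\psi_v^2,\qquad
\pi_{uv}(t)=\int_0^t\omega_{uv}(\tau)\,\psi_u(\tau,A_t)\,\psi_v(\tau,A_t)\,d\tau .
\]
Between jumps,
\begin{equation}\label{eq:dots}
\dot\pi_v\ge-\tfrac12y_v\psi_v,\qquad\dot\pi_{uv}=2T\,y_u\psi_u\,y_v\psi_v\,D_{uv}.
\end{equation}

Adding $w$ to $A_t$ lowers $\pi$ by a vector $c^w\ge0$. Each $\psi$ lies in $[0,1]$ and is $1$-Lipschitz in $q$, so
\begin{equation}\label{eq:cuts}
c^w_v\le T\,y_v\psi_vD_{wv},\qquad c^w_{uv}\le m_{uv}\,(D_{wu}+D_{wv}),
\end{equation}
where
\[
m_{uv}=\int_0^t\omega_{uv}(\tau)\,\one\{q_u(A_t)>\theta_\tau\}\,\one\{q_v(A_t)>\theta_\tau\}\,d\tau .
\]
Since $\theta_\tau=\theta_t+(t-\tau)/(4T)$, the times $\tau\le t$ with $q_u(A_t)>\theta_\tau$ form a set of length at most $4T\psi_u$. Together with \eqref{eq:omega}, this yields
\begin{equation}\label{eq:m}
\sum_v(m_{uv}+m_{vu})\le16T^2\,y_u\psi_u.
\end{equation}
From (iii), \eqref{eq:cuts} and \eqref{eq:m} we obtain
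\begin{equation}\label{eq:totals}
\sum_vc^w_v\le T,\qquad\sum_{u,v}c^w_{uv}\le16T^2,\qquad\sum_wy_w\,c^w_{uv}\le2m_{uv}.
\end{equation}
As $T+16T^2\le1/8$, we may apply \eqref{eq:cut1} to unrecorded additions and \eqref{eq:cut2} to recorded additions.

Put $\Gamma=\sum_vy_v\psi_vg_v$. The resulting lower bound on the drift has five parts.
\begin{enumerate}
\item The terms $g_w$ in \eqref{eq:cut2} contribute $\Gamma$.
\item By \eqref{eq:dots}, the terms $\dot\pi_vg_v$ contribute at least $-\Gamma/2$.
\item Cuts of single elements by unrecorded additions cost at most
\[
2\sum_{w,v}y_w\,T\,y_v\psi_vD_{wv}\,g_v\le2T\,\Gamma.
\]
\item Cuts of single elements by recorded additions cost at most
\[
2\sum_{w,v}y_w\psi_w\,T\,y_v\psi_vD_{wv}\,g_{\{w,v\}}.
\]
By \eqref{eq:dots}, this equals $\sum_{w,v}\dot\pi_{wv}\,g_{\{w,v\}}$. The growth of the pair weights therefore pays for these cuts.
\item By \eqref{eq:split}, cuts of pairs by additions of either kind cost at most
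\[
\frac2\gamma\Big(\sum_wy_w\sum_{u,v}c^w_{uv}(g_u+g_v)+\sum_wy_w\psi_wg_w\sum_{u,v}c^w_{uv}\Big).
\]
By \eqref{eq:m} and \eqref{eq:totals}, this is at most $(2/\gamma)(32T^2+16T^2)\Gamma=3\Gamma/8$.
\end{enumerate}
Since $2T\le1/8$, the drift is at least $(1-\frac12-\frac18-\frac38)\Gamma=0$.

\emph{Second phase: $T\le t\le T+1/8$.} At time $T$ the weights of single elements are zero. Keep them at zero and stop recording, so that $B_t=B_T$. For $\tau\in[0,T]$ let
\[
\phi_v(\tau)=\big(q_v(A_t)-\theta_\tau+2(t-T)\big)_+,\qquad
\pi_{uv}(t)=\int_0^T\omega_{uv}(\tau)\,\phi_u(\tau)\,\phi_v(\tau)\,d\tau.
\]
This agrees with the earlier definition at $t=T$. Because $\theta_\tau\ge1/4$, we have $\phi_v(\tau)\le q_v(A_t)$.

Between jumps, $\dot\pi_{uv}=2\nu_{uv}$ for almost every $t$, where
\[
\nu_{uv}=\int_0^T\omega_{uv}\big(\one\{\phi_u>0\}\,\phi_v+\phi_u\,\one\{\phi_v>0\}\big)\,d\tau.
\]
Adding $w$ lowers $\pi_{uv}$ by
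\[
c^w_{uv}\le\int_0^T\omega_{uv}\big(D_{wu}\,\one\{\phi_u>0\}\,\phi_v+D_{wv}\,\phi_u\,\one\{\phi_v>0\}\big)\,d\tau.
\]
By (iii) and \eqref{eq:omega}, $\sum_{u,v}c^w_{uv}\le4T^2\le1/2$ and $\sum_wy_wc^w_{uv}\le\nu_{uv}$. So \eqref{eq:cut1} shows that the drift is at least $\sum_{u,v}(2\nu_{uv}-2\nu_{uv})\,g_{\{u,v\}}=0$.

\emph{Recovering the value.} At time $0$ the pair weights vanish and $\pi_v(0)=Ty_v/8$. Hence, throughout both phases,
\[
\E\,G(B_t,\pi(t))\ge V:=F\big(\sqrt\gamma\,y/128\big).
\]
In the second phase, \eqref{eq:omega} and $\phi_u\le q_u(A_t)$ show that, given the history,
\[
\Pr\big(u\in C(\pi(t))\big)\le\sum_v(\pi_{uv}+\pi_{vu})\le4T^2y_uq_u(A_t)=\frac\gamma{64}\,y_uq_u(A_t).
\]
Using $B_t\subseteq A_t$ and \eqref{eq:ratio}, we conclude that
\[
G(B_t,\pi(t))\le G(A_t,\pi(t))\le f(A_t)+\frac1{64}\sum_uy_uq_u(A_t)\,\delta_u(A_t).
\]
Let $W(t)=\E f(A_t)$. The expectation of the last sum is $W'(t)$. Thus $W'\ge64(V-W)$ on $[T,T+1/8]$, which gives $W(T+1/8)\ge(1-e^{-8})V$. Since $W$ is nondecreasing and $T+1/8\le1/4$, the lemma follows. \qed

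\subsection{Completing the proof of Theorem~\ref{thm:main}}
Suppose that the selections so far have positive probability under $\mu$, and that step $k$ arrives next. Fix $v\in\CV_k$. Sum the inequality of Lemma~\ref{lem:insert} over the sets $A\not\ni v$ that agree with the past selections. This gives $\rho_v\le y_v\le x_v/d$, so the acceptance probability is at most one.

The family $\CF_k$ and the fresh copies are independent of the past. Given the past, $v$ is therefore proposed with probability $x_v/d$ and selected with probability $\rho_v$. A sample of $\mu$ has at most one element in $\CV_k$. So the selection in block $k$ has exactly the conditional distribution prescribed by $\mu$.

It follows that, for each fixed set $X$, the $\mu$-probability of $X$ given the selections so far is a martingale. It starts at $\mu(X)$ and ends at the indicator that the output equals $X$. Hence the output has distribution $\mu$.

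By Lemma~\ref{lem:stable}, the output satisfies the coupling constraints. It satisfies the local constraints because a proposed element belongs to $O'\cap\CV_k\in\CF_k$.

Finally, let $\lambda=\sqrt\gamma/(128(d+2\Delta))$. Lemmas~\ref{lem:value} and~\ref{lem:gap} give
\[
\E f(A)\ge(1-e^{-8})(1-e^{-\gamma\lambda})\,\E f(O).
\]
Since $1-e^{-\gamma\lambda}\ge(1-1/256)\gamma\lambda$, inequality \eqref{eq:main} follows. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use a gadget with two steps and a large integer $J$. The first block consists of disjoint groups $X_1,\dots,X_J$ of size $d$, and its feasible sets are the subsets of a single group. The second block consists of disjoint groups $Y_1,\dots,Y_J$ of size $d$. Its feasible sets are the subsets of $Y_{j^*}$, where $j^*$ is uniform on $[J]$.

In hindsight, $X_{j^*}\cup Y_{j^*}$ is feasible. Say that a policy \emph{hits} if it selects an element of $X_{j^*}$. Every online policy hits with probability at most $1/J$. For a set $A$, write $a_j=|A\cap X_j|$ and $b_j=|A\cap Y_j|$.

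\subsection{The case $\gamma>1/38$}
Use one gadget. Let $c=\gamma/(2(1-\gamma))$ and
\[
f(A)=\sum_j\varphi(a_j,b_j),\qquad\varphi(a,b)=\frac{(a+c)(b+c)}{a+b+2c}-\frac c2 .
\]
The function $\varphi$ is symmetric, concave and nondecreasing on $\R^2_{\ge0}$, and $\varphi(0,0)=0$. With $s=a+b+2c$,
\[
\varphi(a+1,b)-\varphi(a,b)=\frac{(b+c)^2}{s(s+1)}=\frac{s}{s+1}\,\partial_a\varphi(a,b)\ge\gamma\,\partial_a\varphi(a,b).
\]
Together with concavity, this proves \eqref{eq:ratio}.

We have $\varphi(d,d)=d/2$ and $\varphi(a,0)\le c/2$. A policy that does not hit therefore earns at most $c$. Its ratio is at most
\[
\frac{2c}{d}+\frac1J=\frac{\gamma}{(1-\gamma)d}+\frac1J.
\]
Since $\gamma\le\sqrt{38}\,\gamma^{3/2}$, a large $J$ gives the theorem in this case.

\subsection{The case $\gamma\le1/38$}
Use $K=\lfloor(38\gamma)^{-1/2}\rfloor\ge1$ independent gadgets. Put $m=2d$ and $Z=Km$. With the counts $a_j,b_j$ taken in gadget $i$, define its \emph{level} by
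\[
L_i(A)=\min\Big\{m,\ \sum_j\min\{2b_j,\,2a_j+1\}\Big\}.
\]
Let $z(A)=\sum_iL_i(A)$ and $\chi(A)=\one\{\max_iL_i(A)\ge2\}$. Let $\beta(z)=KZz/(Z-z)$, with $\beta(Z)=\infty$. Define
\[
\tilde f=K\,\one\{z\ge1\}+z+\chi\cdot\big(K^2+\beta(z)\big),\qquad f=\min\{K^4m,\ \tilde f\}.
\]
Then $f$ is monotone nondecreasing and $f(\emptyset)=0$.

In hindsight, every gadget reaches level $m$, so $\OPT=K^4m$. A policy that never hits has all levels at most one and earns at most $2K$. Its ratio is therefore at most $1/(K^3d)+K/J$. Since $K\ge\frac12(38\gamma)^{-1/2}$ and $8\cdot38^{3/2}<1900$, this is at most $2000\gamma^{3/2}/d$ for large $J$.

It remains to show that $f$ has submodularity ratio at least $1/(38K^2)\ge\gamma$. Fix $A\subseteq A'$. Write $z=z(A)$, $z'=z(A')$ and $\zeta=z'-z$. We may assume that $f(A)<K^4m$ and $\zeta\ge1$, since otherwise $f(A')=f(A)$. Put
\[
\sigma=\sum_{v\in A'\setminus A}\big(\tilde f(A+v)-\tilde f(A)\big),\qquad I=\tilde f(A')-\tilde f(A).
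\]
The corresponding sum for $f$ is at least $\min\{\sigma,K^4m-f(A)\}$, and $f(A')-f(A)=\min\{I,K^4m-f(A)\}$. So it suffices to prove
\begin{equation}\label{eq:goal}
38K^2\sigma\ge\min\{I,\ K^4m\}.
\end{equation}

Call $v\in A'\setminus A$ \emph{useful} if adding it to $A$ raises the level of its gadget. We claim that gadget $i$ has at least $(L_i(A')-L_i(A))/2$ useful elements. This is trivial if $L_i(A)=m$. Otherwise consider each index $j$. If $b_j\le a_j$ at $A$, every new element of $Y_j$ is useful, and the $j$th term of the level grows by at most twice their number. If $b_j>a_j$, the same holds for the new elements of $X_j$. This proves the claim. In particular, there are at least $\zeta/2$ useful elements, and $\sigma\ge\zeta/2$.

\emph{Case 1: $\chi(A)=1$.} Here $I=\zeta+\beta(z')-\beta(z)$. Since $\beta$ is convex with derivative $KZ^2/(Z-z)^2$,
\[
\sigma\ge\frac\zeta2\Big(1+\frac{KZ^2}{(Z-z)^2}\Big).
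\]
If $\zeta\le(Z-z)/2$, then
\[
\beta(z')-\beta(z)=\frac{KZ^2\zeta}{(Z-z)(Z-z')}\le\frac{2KZ^2\zeta}{(Z-z)^2},
\]
and so $I\le4\sigma$. Otherwise $\sigma\ge KZ/4=K^2m/4$.

\emph{Case 2: $\chi(A)=0$ and $z'\le Z-m/4$.} Here $z\le K\le Z/2$. If $z'\le3Z/4$, then $\beta(z')\le4K(K+\zeta)\le8K^2\zeta$. Otherwise $\zeta\ge Z/4$, and $\beta(z')\le4K^2Z\le16K^2\zeta$. In both situations,
\[
I\le K+\zeta+K^2+16K^2\zeta\le19K^2\zeta\le38K^2\sigma.
\]

\emph{Case 3: $\chi(A)=0$ and $z'>Z-m/4$.} Now every gadget has level greater than $3m/4$ at $A'$. If $z=0$, every useful element gains at least $K$, so $\sigma\ge K\zeta/2\ge3K^2m/8$. If $z\ge1$, some gadget has level exactly one at $A$. That gadget has at least $(3m/4-1)/2\ge m/8$ useful elements. Each of them changes $\chi$ to one and gains at least $K^2$, so $\sigma\ge K^2m/8$.

In every case \eqref{eq:goal} holds. \qed

\section{Proof of Proposition~\ref{prop:eff}}\label{app:eff}
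We replace three ingredients of Algorithm~1. Let $\lambda=\sqrt\gamma/(128(d+6\Delta))$. Delete the elements that are never available or that are loops of some $M_i$. The case $\OPT=0$ is trivial, so for the analysis scale $f$ to have $\OPT=1$. Then $f(\{v\})\le1/p$ for every $v$, and \eqref{eq:ratio} gives $f\le\bar f:=N/(\gamma p)$.

\emph{The vector $x$.} Let $P$ be the polytope of vectors $x$ that satisfy the rank inequalities in \eqref{eq:x} and have the form
\[
x_v=\sum_U\Pr(\mathcal U_k=U)\,z_{k,U,v}\qquad(v\in\CV_k).
\]
Here each $z_{k,U,\cdot}\in[0,1]^{\CV_k}$ is supported on $U$ and has sum at most $d$. Every $x\in P$ satisfies \eqref{eq:x}. Proposing $v$ with probability $z_{k,\mathcal U_k,v}/d$ gives it the overall probability $x_v/d$, as in Algorithm~1. The polytope contains the marginals of the optimum in hindsight, and linear functions can be maximized over it by the ellipsoid method.

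Run the continuous greedy algorithm \cite{CCPV} for $J=\lceil2\bar fN^2/\gamma\rceil$ iterations, starting from $x=0$. In each iteration, estimate every coordinate of $\nabla F(\lambda x)$ to within $\gamma/(8N)$. Then maximize the estimated linear function over $P$, and add $1/J$ times the maximizer to $x$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $3/4$.

The second derivatives of $F$ are at most $\bar f$ in absolute value. When the estimates are accurate, the inequality in the proof of Lemma~\ref{lem:gap} shows that each iteration increases $F(\lambda x)$ by at least
\[
\frac\lambda J\Big(\gamma\big(1-F(\lambda x)\big)-\frac\gamma4\Big)-\frac{\bar f\lambda^2N^2}{2J^2}
\ge\frac{\gamma\lambda}J\Big(\frac12-F(\lambda x)\Big).
\]
The final vector lies in $P$ and satisfies $F(\lambda x)\ge(1-e^{-\gamma\lambda})/2$. Discard the elements with $x_v=0$.

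\emph{The rates.} Draw polynomially many independent sets $R(sx)$, each with its own $s$ uniform on $[0,1/2]$. In the proof of Lemma~\ref{lem:stable}, let $R$ be a uniformly random member of this list.

Under the true distribution, $\E\,r_i(R\cap U)\le r_i(U)/4$, and the left side of \eqref{eq:row} is at most $2$. There are at most $n(N+1)2^N$ such quantities, and each is the mean of a variable in $[0,N]$. By Hoeffding's inequality, all their empirical versions are accurate to within $1/5$ with probability at least $3/4$. In that event Lemma~\ref{lem:chain} applies, and the left side of \eqref{eq:row} is at most $3$. The symmetry of $D^i$ holds for any list. Thus $q$ is $y$-stable for $y=x/(d+6\Delta)$.

The chains and every value $q_v(A)$ are now computable in polynomial time. If the construction of a chain fails, the policy selects nothing.

\emph{The conditional probabilities.} Before the first step, simulate the growth process and store its elements with their addition times. When step $k$ arrives, erase the stored entry of block $k$, if there is one. Let $\rho_v$ be the conditional probability that this block contains $v$, given all other stored elements and times.

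As a function of $\tau_v$, the density \eqref{eq:density} is piecewise exponential with at most $N+1$ pieces, so $\rho_v$ can be computed in polynomial time. The proof of Lemma~\ref{lem:insert} gives $\rho_v\le y_v\le x_v/d$. Accept a proposal $v$ with probability $\min\{1,d\rho_v/x_v\}$. On acceptance, store $v$ with a time drawn from its conditional density.

The stored configuration always has positive density, so it satisfies the coupling constraints. After the last step, its elements are exactly the selected ones. When $q$ is $y$-stable, each step resamples one block from its conditional distribution. Since the order is fixed, this preserves the distribution of the configuration, and the output has distribution $\mu$.

Both sampling stages succeed with probability at least $1/2$. By Lemma~\ref{lem:value}, the ratio is at least $(1-e^{-8})(1-e^{-\gamma\lambda})/4=\Omega(\gamma^{3/2}/(d+\Delta))$. \qed

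\end{document}
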